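# BREAKPOINT-ADAPTIVE ESTIMATION OF THE MEANS OF INDEPENDENT OBSERVATIONS: ORACLE INEQUALITIES IN EVERY NORM UNDER FIRST MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent integrable observations in a separable Banach space, with laws that change at unknown times. Estimates of the one step ahead means are assessed by their expected cumulative error in norm. We give a sequential breakpoint algorithm whose only inputs are the data and the norm. For piecewise i.i.d. data, its forecasts are within a universal constant factor of the empirical mean restarted at the true breakpoints. This needs no second moment, no knowledge of the noise, and no condition on the number, spacing, or size of the changes. For squared errors, no such constant exists. For arbitrary independent integrable data, we determine the smallest factor within which an estimator can match the empirical means on the best deterministic segmentation. Up to universal constants it equals $1+\ln\min(N,n_\infty)$, where $n_\infty$ is the supremum of the $n$ such that $\ell_\infty^n$ embeds in the space with distortion at most 2. This factor is bounded in $N$ if and only if the space has finite cotype.

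AMS subject classifications: 62G05, 62M10, 62L12, 60B11.

*Key words and phrases.* Breakpoint detection, oracle inequality, heavy tails, Rademacher averages, cotype.

## 1. Introduction

To forecast the mean or the covariance matrix of a nonstationary series, one must decide which past observations are still relevant. Following Lepski (1990), Mercurio and Spokoiny (2004) made this decision by searching for the last *interval of local time homogeneity* (ILTH). Guigues (2008, 2012) developed the method for multivariate nonparametric models and proposed to iterate it to find successive breakpoints.

In that work, an interval $I$ is homogeneous for the mean when the drift is small compared with $V_I$, the expected norm of the stochastic error of the empirical mean. The definition involves the actual law of the noise. The algorithm, however, replaces $V_I$ by a bound computed from a known moment and inflated by a logarithm. In the simulations of Guigues (2012), four constants are calibrated by minimizing the mean absolute error (MAE) along the trajectory, and the results are reported to be very sensitive to them. This leaves a basic question. Can one procedure, knowing nothing about the noise, attain the MAE of a statistician who is given the homogeneous intervals?

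Later work removed some of the prior knowledge. Mazzetto and Upfal (2023) and Huang and Wang (2025) adapt to unknown drift, given a bound on the stochastic error. Han, Huang, and Wang (2024) estimate that error for bounded scalar data, and Mazzetto (2024) does so for discrete distributions. These bounds contain logarithms or iterated logarithms. For cumulative squared error and sub-Gaussian noise, Baby and Wang (2019) and Gafni, Iyengar, and Zeevi (2026) obtain nearly minimax rates. Arlot and Celisse (2011) segment heteroscedastic scalar data by cross-validation.

The closest precedent for a bound without logarithms is due to Pasteris, Hicks, Mavroudis, and Herbster (2024). In online convex optimization with a bounded domain and bounded gradients, they obtain regret of order $\sum_I\sqrt{|I|}$ for all segmentations at once. Aggarwal (2026) treats gradient noise with an unknown moment of order $p>1$ on a bounded Euclidean domain, with logarithmic factors for each interval. Both bounds are worst-case rates over a class of problems. We know of no earlier constant-factor comparison with the actual risk of the breakpoint oracle that covers all integrable laws, even on the real line.

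We make three contributions. Throughout, the observations are independent and integrable, and the criterion is the MAE.

First, for piecewise i.i.d. data, ignorance of the breakpoints costs only a universal constant factor, in every norm and for all laws (Theorem 3.2). This follows from a general inequality (Theorem 3.1), which also covers drifting means and, under fourth moments, covariance matrices (Theorem 3.3). The analogue for squared errors is false (Theorem 3.4).

Second, when the laws may vary arbitrarily with time, we find the order of the best constant in the oracle inequality for segmentations, for every space and every sample size (Theorem 4.1). It is bounded for the Euclidean and $L_1$ norms. For the infinity norm on $\mathbb R^n$, used by Guigues (2012), it is of order $1+\ln\min(N,n)$.

Third, we prove the tool behind both upper bounds: a self-normalized inequality for independent integrable vectors, uniform over all partitions of time into intervals (Lemma A.1).

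Section 2 defines the oracles. Section 3 presents the algorithm and its forecasts. Section 4 treats arbitrary independent data, and Section 5 concludes. All proofs are in the Appendix. We use the following notation:

- $\mathcal X\neq\{0\}$ is a real separable Banach space, and $\sup_f$ runs over the unit ball of its dual.
- Intervals are sets of consecutive integers, and $|I|$ is the cardinality of $I$.
- For a sequence $x=(x_t)$, we put $x(J)=\sum_{t\in J}x_t$. The sequence $x|_J$ equals $x$ on $J$ and zero elsewhere.
- The $\varepsilon_t$ are independent uniform signs.
- $C,c>0$ are numerical constants that may change from line to line. They never depend on $\mathcal X$, $N$, or the laws.

## 2. Segmentations and oracles

Let
$$r_t=\rho_t+\zeta_t,\qquad \rho_t=\mathbb E[r_t],\qquad t=1,\dots,N+1,$$
be random vectors in $\mathcal X$, of which the first $N$ are observed. Our standing assumption is:

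**(A0)** The $r_t$ are independent and $\mathbb E\|r_t\|<\infty$.

For a nonempty interval $I$, let $\hat\rho_I=r(I)/|I|$ and $V_I=\mathbb E\|\hat\rho_I-\mathbb E\hat\rho_I\|$. An *estimator* is a measurable function $\check\rho=(\check\rho_2,\dots,\check\rho_{N+1})$ of the observations. It is a *forecaster* if $\check\rho_{t+1}$ depends only on $r_1,\dots,r_t$. Its loss is
$$L(\check\rho)=\sum_{t=1}^N\|\check\rho_{t+1}-\rho_{t+1}\|,$$
so that its MAE is $\mathbb E L(\check\rho)/N$.

A *segmentation* $\mathcal P$ is a partition of $[1,N]$ into intervals. The data follow a *change-point model on $\mathcal P$* if the $r_t$ are identically distributed within each $I\in\mathcal P$. An oracle who knows $\mathcal P$ can restart the empirical mean at each breakpoint, with risk
$$O(\mathcal P)=\sum_{I\in\mathcal P}\sum_{t\in I}\mathbb E\|\hat\rho_{[\min I,t]}-\rho_{t+1}\|. \tag{1}$$

When there are no true breakpoints, we assess a segmentation by the loss of its empirical means,
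$$L(\mathcal P)=\sum_{I\in\mathcal P}\sum_{t\in I}\|\hat\rho_I-\rho_{t+1}\|. \tag{2}$$
The oracle then chooses the deterministic $\mathcal P$ that minimizes $\mathbb E L(\mathcal P)$. The one step ahead target matters here. With $\rho_t$ in place of $\rho_{t+1}$, singletons would have zero loss on noiseless data, and any oracle inequality would force $\check\rho_t=r_t$.

Finally, the drift on $I=[a,e]$ is measured by
$$\Delta(I)=\sum_{t=a}^{e+1}\|\rho_t-m_I\|,\qquad m_I=\frac{\rho([a,e+1])}{|I|+1}.$$
Note that $\Delta(I)\le2\sum_{t=a}^{e+1}\|\rho_t-z\|$ for every $z\in\mathcal X$.

## 3. Adaptive algorithm

### 3.1. Description and accuracy

For a finitely supported sequence $x=(x_t)_{t\in\mathbb Z}$ in $\mathcal X$, let
$$w(x)=\mathbb E_\varepsilon\Big\|\sum_t\varepsilon_tx_t\Big\|,\qquad s(x)=\sup_f\Big(\sum_tf(x_t)^2\Big)^{1/2}.$$
Let $A_k(x)$ be the maximum of $\sum_{i=1}^ks(x|_{J_i})$ over $k$ disjoint, possibly empty, intervals $J_i$. Put
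$$h(x)=\sum_{k\ge1}\frac{A_k(x)}{k^2},\qquad g(x)=w(x)+h(x).$$
The term $w$ is a Rademacher penalty, as in Koltchinskii (2001). The term $h$ pays for the search over breakpoint positions.

The algorithm has two versions: $\theta=1$ for forecasting, and $\theta=0$ for segmentation alone. For $a\in\mathbb Z$ and $i\ge0$, define
$$B_i^a=[a+2^i-1,\ a+2^{i+1}-2],\qquad G_a(x)=g(x)+\theta\sum_{i\ge0}w(x|_{B_i^a}).$$
As in difference-based variance estimation (Rice 1984), we measure the noise through $d_t=r_t-r_{t-1}$, with $d_1=0$. The homogeneity statistic of an interval $I$ is
$$T(I)=\max_{\mathcal Q}\sum_{J\in\mathcal Q}\Big(|J|\,\|\hat\rho_J-\hat\rho_I\|-\mu\,g(d|_J)\Big),$$
where $\mathcal Q$ ranges over the partitions of $I$ into intervals. Here and below, $\lambda$ and $\mu$ are universal constants fixed in the proof of Theorem 3.1.

The algorithm builds consecutive segments $E_k=[a_k,e_k]$, each with a *budget* $b_k$. It starts with $E_1=\{1\}$ and $b_1=M_1=0$. For $k\ge2$, while $e_{k-1}<N$:

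1. Set $a_k=e_{k-1}+1$ and $b_k=2M_{k-1}$.
2. Let $e_k$ be the first $t\ge a_k$ such that
$$G_{a_k}(d|_{[a_k,t]})>b_k,\quad\text{or}\quad T([a_k,t])>\lambda b_k,\quad\text{or}\quad t=N.$$
3. Set $M_k=G_{a_k}(d|_{E_k})$.

Let $\hat{\mathcal P}=\{E_k\}$. For $t\in E_k$, the forecast $\tilde\rho_{t+1}$ is the empirical mean on the last block $B_i^{a_k}$ contained in $[a_k,t]$. It uses neither future data nor the horizon.

A segment is thus kept until its measured noise, or the evidence of inhomogeneity, is large compared with the noise of the preceding segment. False alarms are allowed, and the analysis bounds their total cost. Put
$$\Psi_\theta(I)=\sup_{a\in\mathbb Z}\mathbb E\,G_a(\zeta|_I).$$

**Theorem 3.1.** *There are numerical constants $\lambda,\mu,C$ with the following property. Under (A0), for $\theta\in\{0,1\}$ and every deterministic segmentation $\mathcal P$,*
$$\mathbb EL(\hat{\mathcal P})\le C\sum_{I\in\mathcal P}\big(\Delta(I)+\Psi_\theta(I)\big). \tag{3}$$
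*For $\theta=1$, the same bound holds for $\mathbb EL(\tilde\rho)$.*

We use these values of $\lambda$ and $\mu$ from now on. In the rest of this section, $\theta=1$.

### 3.2. Change-point models

**Theorem 3.2.** *Let (A0) hold. If the data follow a change-point model on $\mathcal P$, then*
$$\mathbb EL(\tilde\rho)\le C\,O(\mathcal P). \tag{4}$$
*More generally, suppose that the pairs $(r_t,r_t')$ are independent and integrable, and that $(r_t')$ follows a change-point model on $\mathcal P$ with oracle risk $O'(\mathcal P)$. Then*
$$\mathbb EL(\tilde\rho)\le C\Big(O'(\mathcal P)+\sum_{t=1}^{N+1}\mathbb E\|r_t-r_t'\|\Big). \tag{5}$$

Inequality (4) compares two risks under the same law. The forecaster therefore inherits, in cumulative error, the rate of the empirical mean on the pieces, whether this rate is governed by a variance, a tail index, or an effective dimension. Inequality (5) allows gradual changes of the whole law.

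For example, coding a discrete observation by a unit vector of $\ell_1$ gives forecasts of a distribution on a countable set in total variation. The bound is a constant times the risk of the restarted empirical distribution, with no additive remainder.

### 3.3. Moment bounds, variances, and covariances

The next result allows noise that is not identically distributed. The quantities $\sigma_I$, $\gamma_I$, and $\sigma$ are not given to the algorithm.

**Theorem 3.3.** *Let $\mathcal P$ be a deterministic segmentation.*

*(i) Let (A0) hold. For each $I\in\mathcal P$, suppose that $\mathbb E\|\zeta_t\|^2\le\sigma_I^2$ for $t\in I$, and that $V_J\le\gamma_I/\sqrt{|J|}$ for all nonempty intervals $J\subseteq I$. Then*
$$\mathbb EL(\tilde\rho)\le C\sum_{I\in\mathcal P}\Big(\Delta(I)+(\sigma_I+\gamma_I)\sqrt{|I|}\Big).$$
*In $(\mathbb R^n,\|\cdot\|_\infty)$ with $n\ge2$, one may take $\gamma_I=C\sigma_I\sqrt{\ln n}$.*

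*(ii) Let $r_1,\dots,r_{2N+2}$ be independent in $\mathbb R^n$, $n\ge2$, with $\mathbb E\|r_t\|_\infty^4\le\sigma^4$ and covariance matrices $Q_t$. Let $\tilde Q$ be the forecaster applied, in the entrywise infinity norm, to*
$$z_j=\tfrac12(r_{2j}-r_{2j-1})(r_{2j}-r_{2j-1})^\top.$$
*Let $\Delta^Q$ be the drift of the sequence $\bar Q_j=(Q_{2j-1}+Q_{2j})/2$. Then*
$$\sum_{j=1}^N\mathbb E\|\tilde Q_{j+1}-\bar Q_{j+1}\|_\infty\le C\sum_{I\in\mathcal P}\Big(\Delta^Q(I)+\sigma^2\sqrt{|I|\ln n}\Big)+C\sum_{j=1}^{N+1}\|\rho_{2j}-\rho_{2j-1}\|_\infty^2.$$

### 3.4. Squared errors

Let $O_2(\mathcal P)$ be defined as in (1), with squared norms.

**Theorem 3.4.** *Let $\mathcal X=\mathbb R$ and let $N$ exceed a numerical constant. Suppose that a forecaster satisfies*
$$\sum_{t=1}^N\mathbb E(\check\rho_{t+1}-\rho_{t+1})^2\le K\,O_2(\mathcal P)$$
*for all $\mathcal P$ with at most two intervals and all independent $\{0,1\}$-valued change-point models on $\mathcal P$. Then $K\ge c\ln N/\ln\ln N$.*

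## 4. Segmentation of arbitrary independent data

We now assume only (A0). Let $K_N(\mathcal X)$ be the infimum of the $K$ for which some estimator satisfies
$$\mathbb EL(\check\rho)\le K\min_{\mathcal P}\mathbb EL(\mathcal P)\quad\text{for all laws satisfying (A0).} \tag{6}$$
The estimator may use all $N$ observations and need not come from a segmentation.

Let $n_\infty=n_\infty(\mathcal X)\in[1,\infty]$ be the supremum of the $n$ for which some $x_1,\dots,x_n\in\mathcal X$ satisfy
$$\max_i|\alpha_i|\le\Big\|\sum_i\alpha_ix_i\Big\|\le2\max_i|\alpha_i|\qquad\text{for all }\alpha\in\mathbb R^n. \tag{7}$$

**Theorem 4.1.** *For every $\mathcal X$ and every $N\ge1$,*
$$c\,\big(1+\ln\min(N,n_\infty)\big)\le K_N(\mathcal X)\le C\,\big(1+\ln\min(N,n_\infty)\big).$$
*The upper bound is attained by the empirical means on $\hat{\mathcal P}$, with $\theta=0$. The lower bound holds even if each $r_t$ takes at most two values.*

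The space has *cotype* $q<\infty$ if $(\sum_t\|x_t\|^q)^{1/q}\le c_qw(x)$ for some $c_q$ and all finite sequences. In that case (7) gives $n_\infty\le(2c_q)^q$. Conversely, Maurey and Pisier (1976) proved that a space without finite cotype contains every $\ell_\infty^n$ with distortion arbitrarily close to 1. Hence:

**Corollary 4.2.** *$\sup_NK_N(\mathcal X)<\infty$ if and only if $\mathcal X$ has finite cotype.*

Standard cotype estimates and coordinate vectors give the following orders.

| Space | Order of $\sup_NK_N$ |
|---|---|
| Hilbert spaces, $L_1[0,1]$, $\ell_1$ | $1$ |
| $\ell_q$, $2\le q<\infty$ | $q$ |
| $\mathbb R^n$, infinity norm | $1+\ln n$ |
| $n\times n$ matrices, entrywise infinity or operator norm | $1+\ln n$ |
| $c_0$ | $\infty$ |

The obstruction in the infinity norm comes from rare large shocks whose direction changes with time. A long period without shocks then looks like a sequence of noiseless changes of the mean. Such noise is not identically distributed on long intervals, so there is no conflict with Theorem 3.2.

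## 5. Conclusion

For piecewise i.i.d. integrable data, the MAE of the breakpoint oracle is attainable up to a universal factor in every norm. For arbitrary independent integrable data, the cost of finding a segmentation is determined by the sample size and the $\ell_\infty^n$ subspaces of the ambient space.

These guarantees concern expected cumulative error and oracles that use empirical means. They do not locate individual breakpoints or control the error at a prescribed time, and $\hat{\mathcal P}$ may split a homogeneous interval. We have not optimized the constants, studied the cost of evaluating $g$, or run simulations. Dependent observations remain open.

## Appendix: proofs

The functionals $w,s,g,G_a$ are norms. They do not increase when terms of the sequence are replaced by zero. From the definitions and Khintchine's inequality,
$$\max_t\|x_t\|\le w(x)\le g(x)\le G_a(x)\le4\sum_t\|x_t\|,\qquad s\le h,\qquad s\le\sqrt3\,w. \tag{8}$$
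Moreover, $s(x|_J)^2$ is subadditive in the set $J$. We use four classical inequalities (Ledoux and Talagrand 1991; Ledoux 2001).

- *Symmetrization.* For independent centered $\xi_t$, $\ \frac12\mathbb E\|\sum\xi_t\|\le\mathbb Ew(\xi)\le2\mathbb E\|\sum\xi_t\|$. For independent integrable $D_t$, $\ \mathbb E\|\sum(D_t-\mathbb ED_t)\|\le2\mathbb Ew(D)$.
- *Lévy.* The partial sums $S_j$ of $m$ independent symmetric vectors satisfy $\mathbb P(\max_j\|S_j\|>z)\le2\mathbb P(\|S_m\|>z)$.
- *Talagrand.* If $\varphi$ is convex and $l$-Lipschitz for the Euclidean norm, then $\mathbb P(|\varphi(\varepsilon)-\mathbb E\varphi(\varepsilon)|>z)\le Ce^{-cz^2/l^2}$.
- *Contraction.* $\mathbb E\sup_f\big|\sum\varepsilon_t|f(x_t)|\big|\le2w(x)$.

For independent integrable vectors $D_t$, write $\xi_t=D_t-\mathbb ED_t$ and
$$\Phi(D,H)=\max_{\mathcal Q}\sum_{J\in\mathcal Q}\big(\|\xi(J)\|-C_0\,g(D|_J)\big).$$
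Here $\mathcal Q$ ranges over the interval partitions of all initial subintervals of the finite interval $H$. The empty partition is allowed, so $\Phi\ge0$.

**Lemma A.1.** *There are numerical constants $C_0,C$ such that $\mathbb E\Phi(D,H)\le C\,\mathbb Es(D|_H)$ for all independent integrable $D_t$.*

*Proof.* Take $H=[1,n]$. We symmetrize while keeping the penalty, as is done for offset Rademacher processes (Liang, Rakhlin, and Sridharan 2015). Let $x^+=D$ and let $x^-$ be an independent copy. By Jensen's inequality, replacing $\xi_t$ by $x_t^+-x_t^-$ can only increase $\mathbb E\Phi$. Exchange $x_t^+$ and $x_t^-$ according to the sign $\varepsilon_t$, and condition on $x^\pm$. Put
$$y_t=x_t^{\varepsilon_t},\qquad y_t'=x_t^{-\varepsilon_t},\qquad S_J=\sum_{t\in J}\varepsilon_t(x_t^+-x_t^-),$$
$$\sigma(J)^2=\sup_f\sum_{t\in J}\big(f(x_t^+)^2+f(x_t^-)^2\big).$$
Since $\sigma(H)\le s(x^+|_H)+s(x^-|_H)$, it suffices to prove
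$$\mathbb E\max_{\mathcal Q}\sum_{J\in\mathcal Q}\big(\|S_J\|-C_0\,g(y|_J)\big)\le C\sigma(H), \tag{9}$$
where only the signs are now random.

*Step 1: nested intervals.* Let $u>0$, and let $\mathcal J$ be a nested family of intervals with $\sigma(J)\le2u$. We claim that
$$U=u^{-1}\max_{J\in\mathcal J}\big(\|S_J\|-6w(y|_J)\big)_+\quad\text{satisfies}\quad\mathbb Ee^{2U}\le C. \tag{10}$$
Both $\|S_J\|$ and $w(y|_J)$ extend to convex, $\sqrt2\sigma(J)$-Lipschitz functions of $\varepsilon$, because $y_t=\frac12(x_t^++x_t^-)+\frac12\varepsilon_t(x_t^+-x_t^-)$. Put $v(J)=\mathbb Ew(y|_J)$. The vectors $y_t-y_t'$ are symmetric, so $\mathbb E\|S_J\|=\mathbb Ew((y-y')|_J)\le2v(J)$.

For an integer $i\ge0$, let $\mathcal J_i$ consist of the $J\in\mathcal J$ with $iu\le v(J)<(i+1)u$. Fix $z\ge0$. Apply the inequalities of Lévy and Talagrand to the largest member of $\mathcal J_i$, and that of Talagrand to the smallest. Outside an event of probability at most $Ce^{-c(i+z)^2}$, every $J\in\mathcal J_i$ satisfies
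$$\|S_J\|\le2(i+1)u+(i+z)u,\qquad w(y|_J)\ge iu-(i+z)u/2.$$
Then $\|S_J\|-6w(y|_J)\le(2+4z)u$. Summing over $i$ gives $\mathbb P(U>2+4z)\le Ce^{-cz^2}$, which proves (10).

*Step 2: one scale.* Fix $u\in2^{\mathbb Z}$ with $u\le\sigma(H)$. Put $\tau_0=0$, and let $\tau_i$ be the first $t\le n$ with $\sigma((\tau_{i-1},t])\ge u$, as long as one exists. Call $\tau_1<\dots<\tau_m$ the *marks*, and $(\tau_{i-1},\tau_i]$ the *cell* of $\tau_i$. Set $\tau_{m+1}=n$. Let $n_u(J)$ be the number of marks in $J$. Every interval with $\sigma(J)\ge u$ contains a mark.

For $i<j$, apply Step 1 to the initial subintervals of $(\tau_i,\tau_j]$ with $\sigma\le2u$, and separately to the final subintervals with $\sigma\le2u$. Let $U_{ij}$ be the sum of the two resulting variables. By Cauchy–Schwarz, $\mathbb Ee^{U_{ij}}\le C$. To a chain $0=i_0<i_1<\dots<i_k<i_{k+1}=m+1$ with $k\ge1$, associate
$$X=\sum_{l=1}^{k+1}U_{i_{l-1}i_l}-\sum_{l=1}^k\big(C_1+2\ln(i_l-i_{l-1})\big).$$
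The variables in the first sum are independent. For a large enough numerical $C_1$,
$$\sum_{\text{chains}}\mathbb Ee^X\le\sum_{k\ge1}C^{k+1}\big(e^{-C_1}\pi^2/6\big)^k\le1.$$
Thus $R_u=\max_{\text{chains}}X_+$ has mean at most 1.

Given $\mathcal Q$, let $\mathcal Q_u$ consist of its intervals with $u\le\sigma(J)<2u$. If $\mathcal Q_u$ is nonempty, the last marks of its intervals form a chain. Cut each of these intervals after its last mark. The two parts are a final and an initial subinterval of adjacent blocks $(\tau_{i_{l-1}},\tau_{i_l}]$, so they are controlled by the variables $U$ of this chain.

The gaps $i_l-i_{l-1}$, $l\le k$, are sums of $n_u(J)$ over disjoint subfamilies of $\mathcal Q$. Since $\ln(1+\cdot)$ is subadditive, both $\sum_{l\le k}\ln(i_l-i_{l-1})$ and $k\ln2$ are at most $\sum_{J\in\mathcal Q}\ln(1+n_u(J))$. Therefore, for all $\mathcal Q$,
$$\sum_{J\in\mathcal Q_u}\big(\|S_J\|-12w(y|_J)\big)\le uR_u+Cu\sum_{J\in\mathcal Q}\ln(1+n_u(J)). \tag{11}$$

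*Step 3: visible marks.* Call a mark and its cell $Z$ *visible* if $s(y|_Z)\ge u/2$. We have $u^2\le s(y|_Z)^2+s(y'|_Z)^2$, and $y,y'$ have the same law. Hence each mark is visible with probability at least $1/2$, independently of the others. Let $n_u^*(J)$ count the visible marks in $J$. We claim that, for all $\mathcal Q$,
$$\sum_{J\in\mathcal Q}\ln(1+n_u(J))\le C_2\sum_{J\in\mathcal Q}\ln(1+n_u^*(J))+R_u', \tag{12}$$
where $R_u'\ge0$ does not depend on $\mathcal Q$ and $\mathbb ER_u'\le C$.

The partition $\mathcal Q$ divides an initial sequence of marks into groups. Merge adjacent groups that have no visible mark. The result is described by a list $(p_0,\ell_1,p_1,\dots,\ell_k,p_k)$ with $k\ge0$. Here $p_i\ge0$ is the length of a run of invisible marks, and $\ell_i\ge1$ is the size of a group containing $\nu_i\ge1$ visible marks. The left side of (12) minus the first term on its right is at most
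$$X'=\sum_{i=0}^kp_i+\sum_{i=1}^k\big(\ln(1+\ell_i)-C_2\ln(1+\nu_i)\big).$$
Call a list *admissible* if its runs are invisible and all $\nu_i\ge1$. Let $R_u'$ be the maximum of $X'_+$ over admissible lists.

We sum $\mathbb E[e^{X'/2};\text{ admissible}]$ over all lists, using independence. A run contributes a factor at most $\sum_{p\ge0}(\sqrt e/2)^p<6$. For a group of size $\ell$, comparison with a binomial variable gives
$$\mathbb E(1+\nu)^{-2}\le2\,\mathbb E\frac1{(1+\nu)(2+\nu)}\le\frac8{(1+\ell)^2}.$$
So, for $C_2\ge4$, a group contributes at most $2^{2-C_2/2}\cdot8\sum_{\ell\ge1}(1+\ell)^{-3/2}$. This is at most $1/12$ for large $C_2$. The total is then at most $\sum_{k\ge0}6^{k+1}12^{-k}=12$. Hence $\mathbb ER_u'\le24$, proving (12).

*Step 4: summing the scales.* We show that, for all signs and all $\mathcal Q$,
$$\sum_uu\sum_{J\in\mathcal Q}\ln(1+n_u^*(J))\le20\sum_{J\in\mathcal Q}h(y|_J). \tag{13}$$
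Since $\mathcal Q$ partitions an initial interval, it covers the cell of every mark that it covers. Let $N_u(J)$ count the visible cells contained in $J$. Let $X_u$ count the other visible cells covered by $\mathcal Q$. Then
$$\sum_J\ln(1+n_u^*(J))\le X_u+\sum_J\ln(1+N_u(J)).$$

For a cell $Z$ counted by $X_u$, subadditivity of $s^2$ gives
$$\sum_{J:\,J\cap Z\ne\emptyset}\min\big(1,4s(y|_J)^2/u^2\big)\ge1.$$
Each $J$ meets at most two such cells. Also $\sum_{u\in2^{\mathbb Z}}u\min(1,4z^2/u^2)\le8z$ for $z\ge0$. Therefore $\sum_uuX_u\le16\sum_Js(y|_J)$.

Next, $N_u(J)\ge k$ implies $u\le2A_k(y|_J)/k$. Since $\ln(1+j)\le\sum_{k\le j}1/k$,
$$\sum_uu\ln(1+N_u(J))\le\sum_{k\ge1}\frac1k\cdot\frac{4A_k(y|_J)}k=4h(y|_J).$$
This proves (13).

Finally, intervals with $\sigma(J)=0$ have $S_J=0$. Summing (11) over $u$ and using (12) and (13),
$$\sum_{J\in\mathcal Q}\|S_J\|\le C_0\sum_{J\in\mathcal Q}g(y|_J)+\sum_{u\le\sigma(H)}u(R_u+CR_u')$$
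for a numerical $C_0$. The last sum has mean at most $C\sigma(H)$, which gives (9). □

The next lemma is a renewal argument of the kind used in the Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, Chapter 6).

**Lemma A.2.** *Let $G$ be $s$ or $G_a$. Let the $D_t$ be independent and integrable, with $\mathbb P(G(D|_H)>u)\le1/2$. Cut $H$ from left to right, closing each piece as soon as its norm $G$ exceeds $u$, or at the end of $H$. The expected number of pieces is at most 2, and the expected sum of their norms is at most $2\mathbb EG(D|_H)$.*

*Proof.* Condition on the variables preceding a piece. By monotonicity and independence, its norm exceeds $u$ with probability at most $1/2$ and has mean at most $\mathbb EG(D|_H)$. In particular, the $i$th piece exists with probability at most $2^{1-i}$. Sum over $i$. □

**Lemma A.3.** *Let $D_a,\dots,D_N$ be independent and integrable, and let $b\ge0$. Let $\tau\in[a,N]$ be a stopping time with $G_a(D|_{[a,\tau-1]})\le b$ almost surely. Then*
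$$\mathbb E\Big[\Phi(D,[a,\tau])+\theta\sum_i\|\xi(B_i^a\cap[a,\tau])\|\Big]\le C\big(b+\mathbb E\|D_\tau\|\big).$$

*Proof.* Put $D_t'=D_t\mathbf 1\{\|D_t\|\le b\}$ and $D''=D-D'$, with centered versions $\xi',\xi''$. By (8), $D_t''=0$ for $t<\tau$. The event $\{t\le\tau\}$ is independent of $D_t$, so
$$\mathbb E\sum_{t\le\tau}\|\xi_t''\|\le2\,\mathbb E\sum_{t\le\tau}\|D_t''\|\le2\,\mathbb E\|D_\tau\|.$$
Since $g(D'|_J)\le g(D|_J)$, it suffices to prove the bound $Cb$ for $D'$. Note that $G_a(D'|_{[a,\tau]})\le5b$.

Cut $[a,N]$ into deterministic consecutive intervals $H_1,H_2,\dots$. Close $H_j$ as soon as $\mathbb P(G_a(D'|_{H_j})>b)>1/2$, or at $N$. Lemma A.2 applies, with $u=b$, to $H_j$ without its last point. Each of the resulting pieces has norm at most $5b$. Hence
$$\mathbb EG_a(D'|_{H_j})\le10b+4b. \tag{14}$$
Let $\Omega_j=\{\tau\ge\min H_j\}$. This event is independent of the variables in $H_j$. It forces $G_a(D'|_{H_l})\le b$ for all $l<j$, so $\mathbb P(\Omega_j)\le2^{1-j}$.

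Refine any partition by the endpoints of the $H_j$. Each cut increases the penalty by at most $5C_0b$, so
$$\Phi(D',[a,\tau])\le\sum_j\mathbf 1_{\Omega_j}\big(\Phi(D',H_j)+5C_0b\big).$$
By Lemma A.1 and (14), this has mean at most $Cb$.

The second term of the lemma, for $D'$, is at most
$$\sum_j\mathbf 1_{\Omega_j}\,\theta\sum_i\max_t\|\xi'(B_i^a\cap H_j\cap[a,t])\|.$$
Introducing an independent copy and using Lévy's inequality bounds the mean of each maximum by $4\mathbb Ew(D'|_{B_i^a\cap H_j})$. By (14), the whole expression has mean at most $Cb$. □

**Proof of Theorem 3.1.** Take $\mu=2C_0$. We choose $\lambda$ in Step 3, and the constants that appear before this choice do not depend on it. Put
$$\Gamma=\sum_{I\in\mathcal P}\big(\Delta(I)+\Psi_\theta(I)\big),\qquad M=\sum_kM_k,\qquad \omega_t=\|\rho_t-m_I\|\ \ (t\in I\in\mathcal P).$$
By (8), $\mathbb EM<\infty$ and $\mathbb E\|\zeta_t\|\le\Psi_\theta(I)$ for $t\in I$. Also
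$$\sum_kb_k\le2M,\qquad\sum_{t\le N}\omega_t\le\Gamma,\qquad\sum_{t\le N}\|\rho_{t+1}-\rho_t\|\le2\Gamma. \tag{15}$$

*Step 1: noise in the selected segments.* Define
$$F_k=\max_{\mathcal Q}\sum_{J\in\mathcal Q}\big(\|\zeta(J)\|-\mu g(d|_J)\big)+\theta\sum_i\|\zeta(B_i^{a_k}\cap E_k)\|,$$
where $\mathcal Q$ ranges over the partitions of initial subintervals of $E_k$. Then $F_1\le2\|\zeta_1\|$.

Let $k\ge2$ and work on the event $\{a_k=a\}$, which is determined by $r_1,\dots,r_{a-1}$. Condition on these observations and on all observations of odd index. Put $D_t=d_t$ for even $t\ge a$ and $D_t=0$ for odd $t$. Conditionally, the $D_t$ are independent, their centered versions equal $\zeta_t$ at even times, and $e_k$ is a stopping time. Lemma A.3 applies with $b=b_k$, and $\|D_{e_k}\|\le M_k$.

Exchange the two parities and add the bounds. In both cases $g(D|_J)\le g(d|_J)$. Summing over $a$ and $k$ gives
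$$\mathbb E\sum_kF_k\le C\,\mathbb E\sum_k(b_k+M_k)+2\Gamma\le C\,\mathbb EM+2\Gamma. \tag{16}$$

*Step 2: the largest measured noise in an oracle interval.* For $I\in\mathcal P$, put
$$W_{k,I}=G_{a_k}(d|_{E_k\cap I}),\qquad W_I=\max_kW_{k,I},\qquad\psi_I=\sup_a\mathbb EG_a(d|_I).$$
For $t\ge2$, $d_t=\zeta_t-\zeta_{t-1}+\rho_t-\rho_{t-1}$. Shifting a sequence only shifts the index $a$ of $G_a$. The term $\zeta_{\min I-1}$ is charged to the preceding interval. Thus (8) and (15) give $\sum_I\psi_I\le C\Gamma$.

Let $Z_I=\max_{t\in I}\|d_t\|$, so that $\mathbb EZ_I\le\psi_I$. If $E_k\cap I$ is nonempty with first point $t$, put $Y_{k,I}=G_{a_k}(d|_{I\cap[t+1,N]})$. Removing either the last or the first point of $E_k\cap I$ shows that
$$W_{k,I}\le4Z_I+\min(b_k,Y_{k,I}).$$
Consequently,
$$W_I\le4Z_I+40\psi_I+\sum_{k:\,E_k\cap I\neq\emptyset}Y_{k,I}\mathbf 1\{b_k>40\psi_I\}.$$
The event that $E_k\cap I$ starts at $t$ is determined by $r_1,\dots,r_{t-1}$, and so are $a_k$ and $b_k$ on that event. The conditional mean of $Y_{k,I}$ is therefore at most $\psi_I$. At most one segment meeting $I$ starts before $I$. For the others, use $\psi_I\mathbf 1\{b_k>40\psi_I\}\le b_k/40$. We obtain
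$$\mathbb EW_I\le45\psi_I+\frac1{40}\mathbb E\sum_{k:\,a_k\in I}b_k,\qquad\text{hence}\qquad\sum_I\mathbb EW_I\le C\Gamma+\frac{\mathbb EM}{20}. \tag{17}$$

*Step 3: the total budget.* Call $E_k$ *inner* if it lies in one interval of $\mathcal P$. Each $I$ meets at most two segments that are not inner. Since $M_k\le\sum_IW_{k,I}$, those segments contribute at most $2\sum_IW_I$ to $M$.

Call $E_k$ *rejected* if $T(E_k)>\lambda b_k$. Every segment except the last satisfies
$$M_k\le b_{k+1}-b_k+b_k\mathbf 1\{E_k\text{ rejected}\}.$$
Indeed, $b_{k+1}=2M_k$, and such a segment has $M_k\ge b_k$ unless it is rejected.

The segments contained in a given $I$ are consecutive. Sum this inequality over all of them but the last. The differences telescope to at most $2W_I$, and the last segment has $M_k\le W_I$. Thus
$$M\le5\sum_IW_I+\sum_{\text{inner, rejected}}b_k. \tag{18}$$

Write $\bar\rho_J=\rho(J)/|J|$. For an inner segment $E=E_k$ and any partition $\mathcal Q$ of $E$,
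$$\sum_{J\in\mathcal Q}|J|\,\|\bar\rho_J-\bar\rho_E\|\le\sum_{t\in E}\|\rho_t-\bar\rho_E\|\le2\omega(E).$$
Also $\|\zeta(E)\|\le F_k+\mu M_k$. Hence $T(E)\le2\omega(E)+2F_k+\mu M_k$. For a rejected inner segment, this bounds $\lambda b_k$. Combining (15)–(18),
$$\mathbb EM\le C\Gamma+\frac14\mathbb EM+\frac{C_3}\lambda(\Gamma+\mathbb EM)$$
for a numerical $C_3$. Take $\lambda=4C_3$. Since $\mathbb EM$ is finite, we conclude that
$$\mathbb EM+\mathbb E\sum_kF_k+\mathbb E\sum_{k,I}W_{k,I}\le C\Gamma, \tag{19}$$
where we used $\sum_{k,I}W_{k,I}\le M+2\sum_IW_I$.

*Step 4: drift in the selected segments.* Let $E_k=[a,e]$ with $e>a$, and put $E^\circ=[a,e-1]$. The algorithm did not stop at $e-1$, so $T(E^\circ)\le\lambda b_k$. For each nonempty $J=E^\circ\cap I$ with $I\in\mathcal P$,
$$\sum_{t\in J}\|\rho_t-\hat\rho_{E^\circ}\|\le2\omega(J)+\|\zeta(J)\|+|J|\,\|\hat\rho_J-\hat\rho_{E^\circ}\|.$$
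These intervals partition $E^\circ$. By the definitions of $F_k$ and $T$,
$$\sum_{t\in E^\circ}\|\rho_t-\hat\rho_{E^\circ}\|\le2\omega(E_k)+F_k+\lambda b_k+2\mu\sum_IW_{k,I}.$$
Comparing $\rho_e$ and $\rho_{e+1}$ with $\rho_{e-1}$ gives
$$\Delta(E_k)\le6\sum_{t\in E^\circ}\|\rho_t-\hat\rho_{E^\circ}\|+4\sum_{t\in E_k}\|\rho_{t+1}-\rho_t\|.$$
For a singleton $E_k$, this holds with the first sum omitted. By (15) and (19),
$$\mathbb E\sum_k\Delta(E_k)\le C\Gamma. \tag{20}$$

*Step 5: the losses.* The contribution of $E_k$ to $L(\hat{\mathcal P})$ is at most
$$\|\zeta(E_k)\|+2\Delta(E_k)\le F_k+\mu M_k+2\Delta(E_k).$$
Now let $\theta=1$. A block $B=B_i^{a_k}\subseteq E_k$ is used for at most $2|B|$ forecasts. The contribution of $E_k$ to $L(\tilde\rho)$ is therefore at most
$$\sum_B2|B|\,\|\hat\rho_B-m_{E_k}\|+\Delta(E_k)\le2F_k+3\Delta(E_k).$$
Both claims follow from (19) and (20). □

**Proof of Theorem 3.2.** Consider a change-point model and an interval $I\in\mathcal P$ of length $\ell$. Let $V_j$ be the value of $V_J$ for $J\subseteq I$ of length $j$. Put $v(j)=jV_j$ and $\Sigma_I=\sum_{j\le\ell}V_j$. By Jensen's inequality, $v$ is nondecreasing and $V$ is nonincreasing. Hence
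$$v(j)\le2\sum_{j/2<t\le j}V_t. \tag{21}$$
We first show that
$$\Psi_1(I)\le C\Sigma_I. \tag{22}$$
For any $a$, at most two blocks $B_i^a$ meet $I$ without being contained in it. By symmetrization and (21), the terms of $G_a(\zeta|_I)$ that involve $w$ have total mean at most
$$6v(\ell)+2\sum_{2^i\le\ell}v(2^i)\le C\Sigma_I.$$

To bound $h$, fix $k\le\ell$ and put $j=\lceil\ell/k\rceil$. Let $u$ be twice the mean of $s(\zeta|_J)$ for $J\subseteq I$ of length $j$, so that $u\le Cv(j)$. Divide $I$ into at most $k$ intervals of length at most $j$. By Markov's inequality, Lemma A.2 applies to each of them with $G=s$. The norms of all the resulting pieces have total mean at most $ku$.

Now take $k$ disjoint subintervals of $I$ and cut them at the ends of the pieces. Each piece contains at most one fragment that includes its last point. At most $k$ other fragments remain, and each has $s\le u$. Thus $\mathbb EA_k(\zeta|_I)\le2ku\le Ckv(\lceil\ell/k\rceil)$.

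For $k>\ell$, use $\mathbb EA_k(\zeta|_I)\le\ell V_1$. Grouping the values $k\in[2^i,2^{i+1})$ gives
$$\mathbb Eh(\zeta|_I)\le V_1+C\sum_{2^i\le\ell}v(\lceil\ell/2^i\rceil)\le C\Sigma_I.$$
The last step uses (21), in which each $V_t$ occurs for at most two values of $i$. This proves (22).

Let $I=[a,e]$ and $\delta=\rho_e-\rho_{e+1}$, so that $\Delta(I)\le2\|\delta\|$. The contribution of $I$ to $O(\mathcal P)$ is
$$\sum_{j<\ell}V_j+\mathbb E\|\zeta(I)/\ell+\delta\|.$$
The last expectation is at least $\|\delta\|$ by Jensen's inequality. It is then at least $V_\ell/2$ by the triangle inequality. So $\Sigma_I+\|\delta\|$ is at most three times the contribution of $I$, and Theorem 3.1 gives (4).

For (5), write $r_t'=\rho_t'+\zeta_t'$ and $\eta_t=\mathbb E\|r_t-r_t'\|$. Then $\|\rho_t-\rho_t'\|\le\eta_t$ and $\mathbb E\|\zeta_t-\zeta_t'\|\le2\eta_t$. By (8), the right sides of (3) for $r$ and $r'$ differ by at most $C\sum_t\eta_t$. We have just bounded the one for $r'$ by $CO'(\mathcal P)$. □

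**Proof of Theorem 3.3.** Cauchy–Schwarz gives $A_k(x)\le\sqrt k\,(\sum_t\|x_t\|^2)^{1/2}$. Hence $\mathbb Eh(\zeta|_I)\le3\sigma_I\sqrt{|I|}$. As in the preceding proof, the terms involving $w$ have total mean at most
$$6\gamma_I\sqrt{|I|}+2\gamma_I\sum_{2^i\le|I|}2^{i/2}\le C\gamma_I\sqrt{|I|}.$$
Theorem 3.1 gives (i). The value of $\gamma_I$ for the infinity norm comes from Nemirovski's inequality $\mathbb E\|\zeta(J)\|_\infty^2\le C\sigma_I^2|J|\ln n$ (Guigues 2012, Lemma 6.3).

For (ii), the $z_j$ are independent and $\mathbb E\|z_j\|_\infty^2\le4\sigma^4$. With $\delta_j=\rho_{2j}-\rho_{2j-1}$, we have $\mathbb Ez_j=\bar Q_j+\frac12\delta_j\delta_j^\top$. Apply (i) in dimension $n^2$. Replacing $\mathbb Ez_j$ by $\bar Q_j$ in the loss and in the drift costs at most $C\sum_j\|\delta_j\|_\infty^2$. □

**Proof of Theorem 3.4.** Put $p=1/\ln N$, $k=\lfloor\ln N/(2\ln\ln N)\rfloor$, and $m=\lfloor N/k\rfloor-1$. Under $\mathbb P_0$, let all the $r_t$ be Bernoulli$(p)$. Then $O_2\le p(1+\ln N)\le2$. For $1\le j\le m$, let $\mathbb P_j$ keep this law up to time $jk$ and set $r_t=1$ afterwards. Then $O_2\le3$.

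Let $\Omega_j$ be the event that $r_t=1$ throughout $H_j=(jk,(j+1)k]$. We have $\mathbb P_0(\Omega_j)=p^k\ge N^{-1/2}$. The forecasts $\check\rho_t$, $t\in H_j$, have the same law under $\mathbb P_j$ as under $\mathbb P_0(\cdot\mid\Omega_j)$.

For $p\le1/2$ and all real $z$, $(z-p)^2+(z-1)^2\ge1/8$. The guarantee under $\mathbb P_j$ thus implies $\mathbb E_j\sum_{t\in H_j}(\check\rho_t-p)^2\ge k/8-3K$. The guarantee under $\mathbb P_0$ gives
$$2K\ge mN^{-1/2}(k/8-3K)_+.$$
For large $N$ we have $m\ge\sqrt N$, so $K\ge k/40$. □

The proof of Theorem 4.1 needs a geometric estimate. It combines the blocking argument of James (1964) with random selection, which Talagrand (1995) used to prove a theorem of Alon and Milman (1983).

**Lemma A.4.** *If $x$ has at most $N$ nonzero terms, then $h(x)\le C(1+\ln\min(N,n_\infty))\,w(x)$.*

*Proof.* The bound $A_k(x)\le\min(k,N)s(x)$ gives $h(x)\le C(1+\ln N)w(x)$. Suppose now that $n_\infty<\infty$, and put
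$$q=n_\infty+1,\qquad\beta=\frac{\ln(4/3)}{2\ln q}<\frac14.$$

Any $q$ vectors $y_i$ of norm at least $u>0$ have a signed sum of norm greater than $4u/3$. Otherwise, convexity would give $\|\sum\alpha_iy_i\|\le\frac{4u}3\max|\alpha_i|$. If $|\alpha_j|$ is maximal, we would also have
$$\Big\|\sum_i\alpha_iy_i\Big\|\ge2\|\alpha_jy_j\|-\Big\|\alpha_jy_j-\sum_{i\ne j}\alpha_iy_i\Big\|\ge\frac{2u}3|\alpha_j|.$$
After rescaling, these $q$ vectors would satisfy (7), which is impossible. By iteration, $q^j$ such vectors have a signed sum of norm at least $(4/3)^ju$. So any $m\ge1$ vectors of norm at least $u$ satisfy
$$\sup_f\sum_{i\le m}|f(y_i)|=\max_\pm\Big\|\sum_{i\le m}\pm y_i\Big\|\ge\tfrac34\,u\,m^{2\beta}. \tag{23}$$

For such vectors, let $\eta_i$ be independent Bernoulli$(m^{-1/2})$ variables. Symmetrization, contraction, and Cauchy–Schwarz give
$$\mathbb E\sup_f\sum_i\eta_i|f(y_i)|\le s(y)+4w(y)\le6w(y).$$
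By the Paley–Zygmund inequality, $\sum_i\eta_i\ge\sqrt m/2$ with probability at least $1/8$. Applying (23) to the selected vectors yields $u\le Cm^{-\beta}w(y)$.

It follows that the $m$th largest norm among arbitrary vectors $y_1,\dots,y_k$ is at most $Cm^{-\beta}w(y)$. Hence $\sum_{i\le k}\|y_i\|\le Ck^{1-\beta}w(y)$. Apply this to $y_i=\sum_{t\in J_i}\varepsilon_tx_t$ for disjoint intervals $J_i$, and average over the signs:
$$\sum_{i\le k}w(x|_{J_i})\le Ck^{1-\beta}w(x).$$
By (8), $A_k(x)\le Ck^{1-\beta}w(x)$. Thus $h(x)\le C(1+1/\beta)w(x)\le C(1+\ln n_\infty)w(x)$. □

**Proof of Theorem 4.1.** *Upper bound.* Fix $\mathcal P$ and $I=[a,e]\in\mathcal P$. Put
$$R_I=\sum_{t\in I}\mathbb E\|\hat\rho_I-\rho_{t+1}\|,\qquad\beta_I=\sum_{t\in I}\|\bar\rho_I-\rho_{t+1}\|.$$
Jensen's inequality gives $\beta_I\le R_I$, and the triangle inequality gives $\mathbb E\|\zeta(I)\|\le2R_I$. Since $\rho_a-\bar\rho_I=-\sum_{t=a+1}^e(\rho_t-\bar\rho_I)$, we have $\|\rho_a-\bar\rho_I\|\le\beta_I$. Hence $\Delta(I)\le4R_I$. By Lemma A.4 and symmetrization,
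$$\Psi_0(I)=\mathbb Eg(\zeta|_I)\le C\big(1+\ln\min(N,n_\infty)\big)R_I.$$
Since $\sum_IR_I=\mathbb EL(\mathcal P)$, Theorem 3.1 gives the upper bound.

*Lower bound.* Let $\check\rho$ satisfy (6). Taking $r_1=\dots=r_N=0$ and the two deterministic choices $r_{N+1}=\pm x$, with $x\ne0$, shows that $K\ge1$. Put
$$m=\big\lfloor\min(n_\infty^{1/2},N^{1/3})\big\rfloor.$$
As $\min(N,n_\infty)\le(m+1)^3$, it remains to prove $K\ge c\ln m$ when $m\ge2$.

Choose $x_1,\dots,x_{m^2}$ satisfying (7). Divide $[1,m^3]$ into $m^2$ blocks of length $m$. Group them into $m$ periods $H_1,\dots,H_m$, each made of $m$ consecutive blocks. Put $p=\ln m/(2m^2)$, so that $p\le1/2$ and $mp\le m^{-1/2}$. Under $\mathbb P_0$, let the $\eta_t$ be independent Bernoulli$(p)$ variables, and set
$$r_t=(1-\eta_t/p)\,x_i\ \text{ on block }i,\qquad r_t=0\ \text{ for }t>m^3.$$
All the means are zero.

Let $\nu_i$ be the sum of the $\eta_t$ on block $i$. Then $\mathbb P_0(\nu_i\ge l)\le(mp)^l\le m^{-l/2}$, so
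$$\mathbb E_0\max_i\nu_i\le\sum_{l\ge1}\min(1,m^{2-l/2})\le7.$$
By (7), every union $J$ of blocks satisfies
$$\mathbb E_0\|r(J)\|\le2(m+7/p)\le16/p. \tag{24}$$
In particular, the segmentation with a single interval has risk at most $16/p$.

Let $\Omega_j$ be the event that $\eta_t=0$ throughout $H_j$. Its probability is $(1-p)^{m^2}\ge e^{-2pm^2}=1/m$. The law $\mathbb P_j=\mathbb P_0(\cdot\mid\Omega_j)$ also satisfies (A0). Under $\mathbb P_j$, we have $r_t=\rho_t=x_i$ on each block $i$ of $H_j$, and the other observations keep their laws.

Consider the segmentation formed by the $m$ blocks of $H_j$ and the two remaining intervals, omitting empty ones. By (7) and (24), its risk under $\mathbb P_j$ is at most $32/p+2(m+1)\le36/p$. So the risk of $\check\rho$ is at most $36K/p$ under each of $\mathbb P_0,\dots,\mathbb P_m$.

Put $Y_j=\sum_{t\in H_j,\,t\ge2}\|\check\rho_t\|$. Since $\|x_i\|\ge1$, the guarantee under $\mathbb P_j$ gives $\mathbb E_jY_j\ge m^2-1-36K/p$. Under $\mathbb P_0$, therefore,
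$$\frac{36K}p\ge\sum_{j=1}^m\mathbb P_0(\Omega_j)\,\mathbb E_jY_j\ge\min_j\mathbb E_jY_j\ge m^2-1-\frac{36K}p.$$
Thus $K\ge p(m^2-1)/72\ge(\ln m)/192$. □
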